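\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\HH{\mathbb{H}}
\def\eps{\varepsilon}
\def\cL{\mathcal{L}}
\def\cC{\mathcal{C}}
\newcommand{\rd}[1]{\lceil #1\rceil}

\begin{document}

\title{Minimal releases for \textit{Wolbachia} replacement in a heterogeneous landscape: spot, perimeter or area}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many \textit{Wolbachia}-infected mosquitoes are needed to replace the wild population of a planar territory of size $L$, when mosquitoes disperse and the carrying capacity is an arbitrary smooth periodic function. Releases may depend on both time and space. We prove that, apart from at most two critical values of the invasion threshold, only three answers are possible. The minimal stock is at most a power of $\log L$, or of order $L$, or of order $L^2$. Each bound is achieved by one bang-bang release at the start of the programme. If the landscape has mirror symmetries, the logarithms disappear and the orders are exactly $1$, $L$ and $L^2$. The classification extends to the two-population model at large finite fecundity, and all three cases occur for the same biological parameters. The proof compares the equation with a monotone cellular automaton.
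\end{abstract}

\section{Introduction}

\textit{Aedes} mosquitoes that carry the bacterium \textit{Wolbachia} are poor vectors of dengue. The bacterium is inherited from the mother, and it reduces the offspring of uninfected females mated with infected males. It therefore spreads once its frequency exceeds a threshold $\theta$, and a wild population can be replaced by releasing infected individuals. In a uniform environment the infection then advances as a bistable front \cite{BT}.

Rearing mosquitoes is expensive, and the best use of a given stock has been much studied. The timing of the releases is optimized in \cite{APSV}. Their spatial distribution in a homogeneous environment is considered in \cite{DHPV,MNT,TB}, and the cheapest initial data leading to invasion are investigated in \cite{Nadin}. Another line of work shows that variations of the population density can stop a front \cite{BT,NSV,LVZ}. In periodic media, an invasion may proceed in one direction and be blocked in the opposite one, or it may settle on an intermediate steady state \cite{DR,GR}. These results on blocking do not say what it costs to overcome it.

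Almeida, Bellver-Arnau, Peltier and Vauchelet \cite{ABPV} introduced a space-dependent carrying capacity $K$ into the optimal release problem. They characterized the best initial release for mosquitoes that do not move, and left the problem with diffusion open. Without diffusion every place has to be treated separately, so the necessary stock is proportional to the area. With diffusion, constant $K$ and a favourable threshold, a single release converts a territory of any size. Our purpose is to find out what lies between these two extremes.

Let $p(t,x)$ be the infected proportion produced by a release rate $0\le u(t,x)\le M$ supported in the territory $L\Omega$, where $\Omega\subset\RR^2$ is a bounded Lipschitz domain. We measure failure by the functional of \cite{ABPV}, normalized as
\begin{equation}\label{J}
J_L(u,T)=\int_{L\Omega}K^2(1-p(T,x))^2\,dx\Big/\int_{L\Omega}K^2\,dx ,
\end{equation}
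and we study the smallest stock that brings it below a tolerance $\eta$:
\begin{equation}\label{P}\tag{$\mathcal P_L$}
\boxed{\ \cC_\eta(L)=\inf\Big\{\int_0^T\!\!\int_{L\Omega}u\,dx\,dt\ :\ T>0,\ \ 0\le u\le M,\ \ J_L(u,T)\le\eta\Big\}.\ }
\end{equation}
Our main result, Theorem \ref{thm:main}, associates with every smooth periodic $K$ two numbers $\theta_1\le\theta_2$ such that, for small $\eta$ and large $L$,
\[
\cC_\eta(L)\le C(\log L)^k\ \text{ if }\theta<\theta_1,\qquad
\cC_\eta(L)\asymp L\ \text{ if }\theta_1<\theta<\theta_2,\qquad
\cC_\eta(L)\asymp L^2\ \text{ if }\theta>\theta_2 .
\]
The corresponding strategies are to release at a few spots, along closed curves, and everywhere. Away from the two critical values, no periodic landscape has a cost such as $L^{1/2}$ or $L^{3/2}$. Nothing is assumed about travelling fronts, about intermediate steady states, or about the size of the variations of $K$. For mirror-symmetric landscapes one can take $k=0$, and the result also holds on a square with no-flux boundary (Theorem \ref{thm:sym}). It carries over to the two-population system (Theorem \ref{thm:sys}). We know of no earlier classification of the cost of a bistable invasion in a heterogeneous medium.

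The proof places a cellular automaton with finitely many states between the equations with two nearby values of $\theta$. Giving up a little of a parameter in this way is known in percolation theory as sprinkling. For automata with two states, classifications into three types are due to Gravner and Griffeath \cite{GG} and to Bollob\'as, Smith and Uzzell \cite{BSU}. We borrow from \cite{BSU} the use of stable directions and a version of the rectangles process of Aizenman and Lebowitz \cite{AL}. Our automaton has many, partially ordered, states. We handle them by an induction, which is the source of the logarithms.

Section \ref{sec:model} recalls the model. Section \ref{sec:analysis} contains the analysis and the main theorems. Section \ref{sec:ex} constructs landscapes of each type, and Section \ref{sec:disc} discusses the results. An approximation lemma is proved in the appendix.

\section{The mathematical model}\label{sec:model}

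\subsection{Two populations with diffusion}

In the model of \cite{ABPV}, the densities $n_1$ of wild and $n_2$ of infected mosquitoes, with $N=n_1+n_2$, satisfy
\begin{equation}\label{sys}
\begin{cases}
\partial_tn_1-D\Delta n_1=b_1n_1\left(1-\frac NK\right)\left(1-s\frac{n_2}N\right)-d_1n_1,\\[2pt]
\partial_tn_2-D\Delta n_2=b_2n_2\left(1-\frac NK\right)-d_2n_2+u,
\end{cases}
\end{equation}
with $n_1(0)=K(1-d_1/b_1)$ and $n_2(0)=0$. Here $D>0$, the $b_i$ and $d_i$ are birth and death rates, and $s$ is the level of cytoplasmic incompatibility. We put
\[
b=\frac{b_2}{b_1},\qquad \theta=\frac1s\Big(1-\frac{b\,d_1}{d_2}\Big),\qquad \theta_b=\frac{1-b}{s},
\]
and assume $0<s<1$ and $1-s\le b\le1$. The numbers $b,s,d_2,D$ are fixed, and $\theta\in(0,1)$ varies with $d_1$. A larger $\theta$ is less favourable to the infection. The function $K\in C^3(\RR^2)$ is positive and $\ZZ^2$-periodic.

\subsection{The reduced equation}

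As $b_1\to\infty$, the proportion $p=n_2/N$ solves (see \cite{SV,ABPV,LVZ} and the appendix)
\begin{equation}\label{eq}
\partial_tp=\cL p+F_\theta(x,p)+\frac{u}{K}\,g(p),\qquad \cL=\frac{D}{K^2}\operatorname{div}(K^2\nabla\,\cdot\,),
\end{equation}
with $p(0)=0$. Writing $Q(p)=(1-p)(1-sp)+bp$ and $V=D\Delta K/K$, we have
\[
F_\theta(x,p)=h(p)\big[d_2(p-\theta)-V(x)(p-\theta_b)\big],\qquad h(p)=\frac{sp(1-p)}{Q(p)},\qquad g(p)=1-\frac{bp}{Q(p)} .
\]
These functions are smooth in $p$ on a neighbourhood of $[0,1]$, and $g'(0)<0$, $g'(1)<0$.

\subsection{The control problem}

A \emph{control} is a measurable function $0\le u\le M$, extended by zero after the horizon $T$. The territory is part of a larger landscape, so \eqref{eq} is posed on $\RR^2$. No-flux conditions are treated in Section \ref{sec:sym}. Since $g(p)\ge(1-s)(1-p)$, there is $M_0$ such that
\begin{equation}\label{M0}
F_\theta(x,p)+Mg(p)/K(x)\ge1-p\qquad\text{for all }M\ge M_0,\ \theta\in(0,1),\ p\in[0,1].
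\end{equation}

For $j=1,2$, consider the following property of $\theta$:
\[
(\mathcal H_j)\qquad\text{for every $M$ and $\Omega$ there is $\eta>0$ such that }\liminf_{L\to\infty}L^{-j}\cC_\eta(L)>0 .
\]
By the comparison principle, it persists when $\theta$ increases. We define $\theta_j$ as the infimum of the $\theta$ satisfying $(\mathcal H_j)$, or $\theta_j=1$ if there is none. Thus $\theta_1\le\theta_2$, and both depend only on $K,D,b,s,d_2$. We shall show that the cost drops by a full power of $L$ as soon as $\theta<\theta_j$.

\section{Analysis of the minimal stock}\label{sec:analysis}

\subsection{Preliminaries}

The letters $c,C$ denote positive constants independent of $L$. All initial data and solutions take values in $[0,1]$. We write $S^u_\theta v$ for the solution of \eqref{eq} at time $1$ with datum $v$, and $S_\theta=S^0_\theta$. Solutions are nondecreasing in $v$ and $u$, and nonincreasing in $\theta$. If $v$ is Lipschitz, then $\nabla p$ is bounded for $t\ge0$ in terms of $M$ and the Lipschitz constant of $v$. Uncontrolled solutions are $\Lambda_0$-Lipschitz in $x$ for $t\ge1$, with $\Lambda_0$ independent of $v$ and $\theta$.

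The heat kernel $G$ of $\cL$ satisfies two-sided Gaussian bounds on bounded time intervals \cite{Ar}. For two solutions with data $v,v'$ and controls $u,u'$, Duhamel's formula gives, for $t\le\tau$,
\begin{equation}\label{duh}
|p-p'|(t,x)\le C_{\tau,M}\Big(\int G(t,x,y)|v-v'|\,dy+\int_0^t\!\!\int G(t-t',x,y)|u-u'|\,dy\,dt'\Big).
\end{equation}
In particular, changes made outside $B(x,\rho)$ have an effect on $p(t,x)$ that vanishes as $\rho\to\infty$.

A \emph{barrier} at $\theta$ is a Lipschitz function $P:\RR^2\to[0,1]$ which, in the open set $\{P<1\}$, is $C^2$ and satisfies $\cL P+F_\theta(x,P)\le0$. Then $S_\theta P\le P$. A \emph{refuge} is a barrier for which $\{P<1\}$ is bounded and nonempty.

The states $0$ and $1$ are stable however large $V$ may be.

\begin{lemma}\label{lem:stab}
The functions $\varphi_0=K^{b-1}$ and $\varphi_1=K^{(1-s-b)/b}$ satisfy
\begin{equation}\label{stab}
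\cL\varphi_i+\partial_pF_\theta(x,i)\varphi_i\le-c,\qquad i=0,1 .
\end{equation}
Moreover, there is $\delta_0=\delta_0(\theta)>0$ with the following property, at $\theta$ and at all smaller values. For every $\delta>0$ there are $\rho,\tau$ such that $p(t)\ge1-\delta_0$ on $B(x,\rho)$ implies $p(t+\tau,x)\ge1-\delta$.
\end{lemma}

\begin{proof}
For $0\le\alpha\le1$ we have $K^\alpha\cL K^{-\alpha}=-\alpha V-\alpha(1-\alpha)D|\nabla K|^2/K^2\le-\alpha V$. Also
\[
\partial_pF_\theta(x,0)=-d_2s\theta+(1-b)V,\qquad \partial_pF_\theta(x,1)=-\frac{d_2s(1-\theta)}b+\frac{s+b-1}{b}V ,
\]
and both coefficients of $V$ lie in $[0,1]$. This proves \eqref{stab}. Hence $1-\lambda e^{-\lambda t}\varphi_1$ is a subsolution for small $\lambda>0$. Take $\delta_0=\lambda\min\varphi_1$ and use \eqref{duh}.
\end{proof}

\subsection{A comparison principle with a margin}

Let $\chi:\RR\to[0,1]$ be smooth, with $\chi=0$ on $(-\infty,\frac13]$ and $\chi=1$ on $[\frac23,\infty)$. Put
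\[
\zeta(x,p)=(1-\chi(p))\varphi_0(x)+\chi(p)\varphi_1(x),\qquad \gamma(v)=v+\eps\zeta(\cdot,v),\qquad \Gamma v=\min(1,\gamma(v)).
\]
We always take $\eps$ so small that $\eps|\partial_p\zeta|<1$. Then $\gamma$ is increasing and $2$-Lipschitz in $v$. The next lemma, in the spirit of \cite{FM}, converts a change of $\theta$ into a uniform margin.

\begin{lemma}\label{lem:margin}
Let $\theta<\theta'$, $\Lambda\ge\Lambda_0$ and $M\ge0$. For every small $\eps>0$ there is $\sigma>0$ such that
\begin{equation}\label{margin}
S^u_{\theta'}(\Gamma v)\le\gamma(S^u_\theta v)-3\sigma
\end{equation}
for every $\Lambda$-Lipschitz $v$ and every control $u$. Moreover, if $P$ is an uncontrolled steady state at $\theta$, then $\Gamma P$ is a barrier at $\theta'$.
\end{lemma}

\begin{proof}
Let $p$ be the solution at $\theta$ with datum $v$. Put $\tilde p=\gamma(p)$ and
\[
\mathcal R=\partial_t\tilde p-\cL\tilde p-F_{\theta'}(x,\tilde p)-\frac uKg(\tilde p).
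\]
By \eqref{stab}, we can choose $p_1\in(0,\frac13)$ such that $\cL\varphi_i+\partial_pF_{\theta'}(x,\xi)\varphi_i\le-c$ and $g'(\xi)\le0$ whenever $|\xi-i|\le2p_1$. Where $|p-i|\le p_1$ we have $\tilde p=p+\eps\varphi_i$ locally. For small $\eps$ and some $\xi\in[p,\tilde p]$, it follows that
\[
\mathcal R=(F_\theta-F_{\theta'})(x,p)+\frac uK\big(g(p)-g(\tilde p)\big)-\eps\big(\cL\varphi_i+\partial_pF_{\theta'}(x,\xi)\varphi_i\big)\ge c\eps .
\]
Where $p_1\le p\le1-p_1$, the bounds on $\nabla p$ and on $\partial_tp-\cL p$ give $\mathcal R\ge d_2(\theta'-\theta)h(p)-C\eps$. So $\mathcal R\ge c\eps$ almost everywhere if $\eps$ is small, which proves the last assertion. If $\sigma/\eps$ is small, $\tilde p-3\sigma t$ is still a supersolution at $\theta'$ for $0\le t\le1$, and \eqref{margin} follows.
\end{proof}

\subsection{Reduction to a cellular automaton}

Fix $\theta<\theta'$ and $\Lambda\ge\Lambda_0$, and take $\eps,\sigma$ from Lemma \ref{lem:margin} with $M=0$. Divide the cell $Y=[0,1)^2$ into $m^2$ equal squares. Let $\Sigma$ be the finite set of functions on $Y$ that are constant on each square, with values in $\{0,\frac1m,\dots,1\}$. It is ordered pointwise, with least element $\bot\equiv0$ and greatest element $\top\equiv1$.

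A \emph{configuration} is a map $a:\ZZ^2\to\Sigma$, which we also regard as a step function on $\RR^2$. The site $z$ is \emph{full} if $a(z)=\top$. The \emph{rounding} $\rd v$ of a function $v$ is the configuration whose value on each small square is
\[
\min\Big(1,\frac{\lfloor m\sup\gamma(v)\rfloor+1}{m}\Big),
\]
the supremum being taken over that square.

Let $R$ be an integer. Let $a^z$ agree with $a$ on the \emph{window} $z+[-R,R]^2$ and be full at all other sites. Define $(\Phi a)(z)$ as the least element of $\Sigma$ such that
\[
\Phi a\ge\max\big(a,\ \min(1,S_{\theta'}a^z+\sigma)\big)\quad\text{on }z+Y .
\]
The map $\Phi$ is monotone, commutes with translations and satisfies $\Phi a\ge a$. The value $(\Phi a)(z)$ depends only on the values of $a$ in the window of $z$. We say that $a$ is \emph{closed} if $\Phi a=a$.

\begin{proposition}\label{prop:aut}
Given $\delta>0$, one can choose $\eps,m,R$ so that the following hold, with $\delta_1=\eps\min\zeta$.
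\begin{itemize}
\item[(a)] Let $v$ be $\Lambda$-Lipschitz. If $v\ge1-\delta_1$ on $z+Y$, then $z$ is full in $\rd v$. If $z$ is full in $\rd v$, then $v\ge1-\delta$ on $z+Y$.
\item[(b)] For such $v$, $\Phi\rd v\le\max(\rd v,\rd{S_\theta v})$. In particular, the rounding of a $\Lambda$-Lipschitz barrier at $\theta$ is closed.
\item[(c)] For each $M$ there are $c,C$ such that every control $u$ determines a set $A_u\subset\ZZ^2$, with $\#A_u\le C\iint u$, having this property. If $a$ is closed and full on $A_u$, and $a(z)\ne\top$, then the solution at $\theta'$ with $p(0)=0$ satisfies $p\le1-c$ on $z+Y$ at all times.
\end{itemize}
\end{proposition}

We call $\Phi$ an \emph{automaton for $(\theta,\theta')$ with precision $\delta$}.

\begin{proof}
We have $\Gamma v\le\rd v\le\Gamma v+C/m$. This gives (a) if $\eps$ is small and $m$ is large. For large $m$ and $R$, \eqref{duh} and \eqref{margin} give
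\[
S_{\theta'}(\rd v^z)+\sigma\le S_{\theta'}(\Gamma v)+3\sigma\le\gamma(S_\theta v)\quad\text{on }z+Y,
\]
and (b) follows.

For (c), put $A_u=\{z:\int_0^\infty\!\int_{B(z,\rho)}u>\mu\}$, so that $\#A_u\le C\rho^2\mu^{-1}\iint u$. Let $z\notin A_u$. By \eqref{duh}, the effect of $u$ on $z+Y$ during a unit time interval is at most $C(Mt_1+\mu/t_1+Me^{-c\rho^2})$, for any $t_1\in(0,1)$. Choose $t_1$, $\rho$ and then $\mu$ so that this is at most $\sigma$. If $p(n)\le a$, then
\[
p(n+1)\le\min(1,S_{\theta'}a^z+\sigma)\le a\quad\text{on }z+Y .
\]
On the cells of $A_u$ we have $a=1$. Hence $p(n)\le a$ for every integer $n\ge0$.

Finally, $w=1-p$ satisfies $\partial_tw-\cL w\ge-Cw$. For $t<1$ this gives $w\ge e^{-C}$. For $t\ge1$, start from time $\lfloor t\rfloor-1$. If $a(z)\neq\top$, then $1-a\ge1/m$ on a small square of $z+Y$, and the lower Gaussian bound gives $w(t)\ge cm^{-3}$ on $z+Y$.
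\end{proof}

\subsection{Study of the automaton}

Here we use only the structural properties of $\Phi$ listed before Proposition \ref{prop:aut}. The iterates $\Phi^na$ increase to the least closed configuration above $a$, denoted by $[a]$. Infima and pointwise limits of closed configurations are closed. A configuration that agrees on each window with some closed configuration is closed. Statements about a configuration on a subset of $\RR^2$ refer to the sites in that subset.

Let $\mathcal Q\subset\Sigma$ be the set of closed constant configurations. For $q\in\mathcal Q$ and a unit vector $e$, put
\[
\HH_e=\{z\in\ZZ^2:z\cdot e<0\},\qquad W_{q,e}=[\,\top\text{ on }\HH_e,\ q\text{ elsewhere}\,].
\]
By translation invariance, $W_{q,e}(z)$ is a nonincreasing function of $z\cdot e$. Since $\Sigma$ is finite, there is $w\ge0$ such that it equals a constant $q'$ for $z\cdot e\ge w$. We have $q'\in\mathcal Q$ and $q'\ge q$. We say that $e$ is \emph{$q$-blocked} if $q'=q$.

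A \emph{fence} consists of a state $q\in\mathcal Q\setminus\{\top\}$ and finitely many $q$-blocked directions $e_i$ such that $\sum\lambda_ie_i=0$ for some $\lambda_i>0$ with $\sum\lambda_i=1$. A fence confines growth, by the merging argument of \cite{AL,BSU}.

\begin{proposition}\label{prop:fence}
Suppose there is a fence. For every finite $A\subset\ZZ^2$ there is a closed configuration that is full on $A$ and has at most $Cr\#A$ full sites in $B(0,r)$, for all $r\ge1$.
\end{proposition}

\begin{proof}
For a real vector $\ell=(\ell_i)$ let $\Pi(\ell)=\{x\in\RR^2:x\cdot e_i\le\ell_i\text{ for all }i\}$. We write $\ell+w$ for $(\ell_i+w)$. Taking the infimum of suitable translates of the $W_{q,e_i}$, we obtain a closed configuration $a_\ell\ge q$ that is full on $\Pi(\ell)$ and equals $q$ outside $\Pi(\ell+w_1)$. The constant $w_1\geq0$ does not depend on $\ell$. Put
\[
w_2=w_1+4R,\qquad \mu(\ell)=w_2+\sum\lambda_i\ell_i .
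\]
For $x\in\Pi(\ell+w_2)$, the nonnegative numbers $\lambda_i(\ell_i+w_2-x\cdot e_i)$ add up to $\mu(\ell)$. So, if this set is nonempty, then $\mu(\ell)\ge0$, and for each $i$ the set lies in a strip of width $\mu(\ell)/\lambda_i$ orthogonal to $e_i$.

Start with the vectors $(z\cdot e_i)_i$ for $z\in A$, each of which has $\mu=w_2$. Whenever two sets $\Pi(\ell+w_2)$ and $\Pi(\ell'+w_2)$ meet, replace $\ell,\ell'$ by $\max(\ell,\ell')$. In that situation $\mu(\min(\ell,\ell'))\ge0$, so
\[
\mu(\max(\ell,\ell'))=\mu(\ell)+\mu(\ell')-\mu(\min(\ell,\ell'))\le\mu(\ell)+\mu(\ell').
\]
The process ends with at most $\#A$ disjoint sets $\Pi(\ell+w_2)$, and $\sum\mu(\ell)\le w_2\#A$. Each window meets at most one $\Pi(\ell+w_1)$, so the supremum of the remaining $a_\ell$ is closed. It is full on $A$, and its full sites lie in at most $\#A$ strips of total width at most $C\#A$.
\end{proof}

We now show that a fence is the only obstacle to cheap growth.

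\begin{lemma}\label{lem:rule}
Suppose $e$ is not $q$-blocked, and let $q'>q$ be as above. There are integers $t_0,\rho$ and a finite nonempty $U\subset\HH_e$ such that, for all $a$ and $z$,
\begin{equation}\label{rule}
a\ge q\text{ on }B(z,\rho)\ \text{ and }\ a\ge q'\text{ on }z+U\quad\Longrightarrow\quad(\Phi^{t_0}a)(z)\ge q' .
\end{equation}
Moreover, the set of $q$-blocked directions is compact.
\end{lemma}

\begin{proof}
Let $a_0$ equal $q'$ on $\HH_e$ and $q$ elsewhere. Then $q\le[a_0]\le q'$, and $[a_0]=q'$ on $\HH_e$. Take $y\in\ZZ^2$ with $y\cdot e>w+4R$. Define a configuration by $W_{q,e}$ on $\{z\cdot e<y\cdot e\}$ and by $[a_0](\cdot-y)$ on $\{z\cdot e\ge w\}$. Both equal $q'$ on the overlap, and every window lies in one of the two half-planes. This configuration is therefore closed. It lies above the datum defining $W_{q,e}$, hence above $W_{q,e}\ge q'$. Evaluating at $y$ gives $[a_0](0)=q'$.

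Thus $(\Phi^{t_0}a_0)(0)=q'$ for some $t_0$. This value depends only on $a_0$ in some ball $B(0,\rho)$ with $\rho\ge2$, and \eqref{rule} holds with $U=\HH_e\cap B(0,\rho)$.

If $e'$ is close to $e$, then $U\subset\HH_{e'}$. Applying \eqref{rule} to $W_{q,e'}$ in successive strips of width $\min_{y\in U}|y\cdot e'|$ gives $W_{q,e'}\ge q'$ everywhere. So $e'$ is not $q$-blocked.
\end{proof}

The next lemma is a form of the classical passage from half-planes to large discs, see \cite{We}.

\begin{lemma}\label{lem:cap}
Let $U\subset\HH_e$ be finite and nonempty. There are $\delta_e\in(0,\frac14]$ and $r_0$ such that the following holds for $r\ge r_0$ and $x\in\RR^2$. Let $Z_0\subset Z_1\subset\cdots$ be sets of sites, with $Z_0$ containing the sites of $B(x,r)$. Suppose that $z\in B(x,2r)$ and $z+U\subset Z_n$ imply $z\in Z_{n+1}$. Then $Z_n$ contains the sites of $B(x+re,\delta_er)$ for $n\ge r$.
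\end{lemma}

\begin{proof}
Choose $\alpha\in(0,1]$ with $y\cdot e\le-\alpha|y|$ for $y\in U$, and put $\delta_e=\alpha^2/4$. A sum $y$ of $j$ elements of $U$ satisfies the same inequality. It follows that $|y|\ge\alpha j$ and
\begin{equation}\label{cap}
|re+y|^2\le r^2-2\alpha r|y|+|y|^2 .
\end{equation}
Suppose a site $z\in B(x+re,\delta_er)$ is not in $Z_n$. Choose successively $y_1,y_2,\ldots\in U$ with $z+y_1+\dots+y_j\notin Z_{n-j}$, and stop when the sum $y$ first satisfies $|y|\ge\alpha r/2$. By \eqref{cap} the points stay in $B(x,2r)$ until then, and at most $r/2+1\le n$ steps are needed. For large $r$ the final sum has $|y|\le\alpha r$, so \eqref{cap} gives $|re+y|\le(1-3\alpha^2/8)r$. Hence $z+y\in B(x,r)$, and $z+y\in Z_0$. This is a contradiction.
\end{proof}

\begin{proposition}\label{prop:grow}
Suppose there is no fence. For each $q\in\mathcal Q$ there are $C,k$ such that, for every ball $B(x,r)$, there is a set of sites $A\subset B(x,2r)$ with $\#A\le C\log^k(2+r)$ and
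\[
a\ge q\text{ on }B(x,2r)\ \text{ and }\ a\text{ full on }A\quad\Longrightarrow\quad\Phi^na\text{ full on }B(x,r)\text{ for }n\ge Cr .
\]
\end{proposition}

\begin{proof}
We use descending induction in the finite ordered set $\mathcal Q$. For $q=\top$ take $A=\emptyset$. Let $q\ne\top$, and assume the result for all $q'>q$.

The $q$-blocked directions form a compact set whose convex hull does not contain $0$. So there are a unit vector $\nu$ and $\alpha\in(0,1)$ such that no direction of the arc $E=\{e:e\cdot\nu\ge-\alpha\}$ is $q$-blocked. For $e\in E$, Lemmas \ref{lem:rule} and \ref{lem:cap} provide $q'_e>q$ and $\delta_e$. By compactness, finitely many balls $B(e_j,\delta_{e_j}/2)$ cover $\{te:e\in E,\ 1\le t\le1+2\lambda\}$ for some $\lambda\in(0,1)$.

\emph{One step.} Let $r\ge r_0$, with $r_0$ large. Suppose $a$ is full on $B(x,r)$ and $a\ge q$ on $B(x,3r)$. Apply Lemma \ref{lem:cap} to $Z_n=\{\Phi^{nt_0}a\ge q'_{e_j}\}$. After $O(r)$ iterations, the state is at least $q'_{e_j}$ on $B(x+re_j,\delta_{e_j}r)$. By the induction hypothesis, $O(\log^kr)$ prescribed full sites in that ball make the concentric ball of half the radius full after $O(r)$ further iterations. Here $k$ is the largest exponent among the states above $q$. We do this for every $j$.

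The ball $B(x+\lambda r\nu,(1+\lambda\alpha)r)$ is then full. Indeed, suppose it contains $x+tre$ with $|e|=1$ and $t\ge1$. Then $t\le1+2\lambda$, and
\[
1+\lambda\alpha>|te-\lambda\nu|\ge1-\lambda e\cdot\nu ,
\]
so $e\in E$.

\emph{Iteration.} Start from a full ball of radius $r_0$. Repeating the step produces full balls $B(x_n,r_n)$ with $r_n=r_0(1+\lambda\alpha)^n$ and $|x_n-x_i|\le r_n/\alpha$ for $i\le n$. All the prescribed sites can be made full at the outset. Given a ball $B(y,r')$ with $r'\ge r_0$, take the first $n$ with $r_n\ge r'$ and choose $x_0$ so that $x_n=y$. This fills $B(y,r')$ with $O(\log^{k+1}r')$ prescribed sites, in $O(\sum r_i)=O(r')$ iterations. These sites, and all sites where $a\ge q$ was used, lie in $B(y,C_1r')$ with $C_1=6+2/\alpha$.

Finally, cover $B(x,r)$ by a bounded number of balls of radius $r'=r/C_1$ centred in it. If $r<C_1r_0$, take for $A$ all the sites of $B(x,r)$.
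\end{proof}

\subsection{The case of a general periodic landscape}

A \emph{hole} is a closed configuration whose set of non-full sites is finite and nonempty. A \emph{corridor} is a closed configuration whose set of non-full sites contains a row or a column and stays within a bounded distance of it.

\begin{lemma}\label{lem:lower}
If an automaton for $(\theta,\theta')$ has a fence or a corridor, then $\theta'$ satisfies $(\mathcal H_1)$. If it has a hole, then $\theta'$ satisfies $(\mathcal H_2)$. If there is a refuge at $\theta$, then $\theta_2\le\theta$.
\end{lemma}

\begin{proof}
Let $u$ be a control. For a hole or a corridor, take the infimum of those translates that are full on $A_u$. It has at most $C\#A_u$, respectively $CL\#A_u$, full sites in $L\Omega$. For a fence, Proposition \ref{prop:fence} gives the second bound. If $\iint u\le cL^2$ in the case of a hole, or $\iint u\le cL$ in the other cases, at least half of the cells contained in $L\Omega$ are therefore not full. Proposition \ref{prop:aut}(c) then bounds $J_L(u,T)$ from below, uniformly in $T$ and in large $L$.

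If $P$ is a refuge at $\theta$ and $\theta'>\theta$, then $\rd P$ is a hole of any automaton with $\Lambda$ large and precision $\delta<1-\min P$.
\end{proof}

The automaton never loses ground, whereas a local infection could die out. To follow the automaton we need releases that persist. We obtain them by energy minimization, as in \cite{DR}. Put
\[
E_\theta(v)=\int K^2\Big(\frac D2|\nabla v|^2+\int_{v(x)}^1F_\theta(x,p)\,dp\Big)dx .
\]
A \emph{bubble} is a solution $\beta$ of $\cL\beta+F_\theta(x,\beta)=0$ in a disc, vanishing on the boundary and extended by zero. It is a subsolution at $\theta$ and at all smaller values. By the strong maximum principle, $\max\beta<1$.

\begin{lemma}\label{lem:bubble}
Suppose there is no refuge at some $\theta'>\theta$, as is the case when $\theta<\theta_2$. Then
\begin{equation}\label{coer}
E_\theta(v)\ge c\int(1-v)^2\quad\text{for all Lipschitz $v:\RR^2\to[0,1]$ with $1-v$ compactly supported.}
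\end{equation}
If \eqref{coer} holds, then for all $\rho,\delta>0$ there is a bubble with $\beta\ge1-\delta$ on $B(0,\rho)$.
\end{lemma}

\begin{proof}
Extend $F$ by zero for $p\notin[0,1]$. By truncation, the energy on a disc with boundary value $0$ or $1$ has a minimizer with values in $[0,1]$, and this minimizer is a classical solution. If $E_{\theta'}(v)<0$, the minimizer with boundary value $1$ on a large disc is not identically $1$. Extended by $1$, it is a refuge. Hence $E_{\theta'}(v)\ge0$, and \eqref{coer} follows from $F_\theta-F_{\theta'}=d_2(\theta'-\theta)h$ and $\int_v^1h\ge c(1-v)^2$.

Let $\beta_r$ be a minimizer at $\theta$ on $B(0,r)$ with boundary value $0$. Comparison with $\min(1,r-|x|)$ shows that its energy on that disc is at most $Cr$. Extend it by $\min(1,|x|-r)$ and apply \eqref{coer}. This gives $\int_{B(0,r)}(1-\beta_r)^2\le Cr$. For large $r$, the disc $B(0,r-1)$ contains at least $cr^2$ disjoint discs of radius $\rho+1$ centred at sites, with $c=c(\rho)$. On one of them the integral of $(1-\beta_r)^2$ is $O(1/r)$. By the interior gradient bound, $\beta_r\ge1-\delta$ on the concentric disc of radius $\rho$. Translate this disc to the origin.
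\end{proof}

Fix a bubble $\beta$. For $A\subset\ZZ^2$, let $p_A$ be the uncontrolled solution with datum $\sup_{z\in A}\beta(\cdot-z)$. It increases with $t$ and converges locally uniformly to a steady state $P_A$. If $M\ge M_0$, then by \eqref{M0} the control $u\equiv M$ gives $p(\tau)\ge1-e^{-\tau}>\max\beta$ for some $\tau$. By \eqref{duh} there is therefore $\rho_1$, independent of $A$, such that
\begin{equation}\label{seed}
u=M\,\mathbf 1_{[0,\tau]}(t)\,\mathbf 1_{A+B(0,\rho_1)}(x)\quad\text{gives}\quad p(\tau+t)\ge p_A(t),\qquad \iint u\le C\#A .
\end{equation}

\begin{theorem}\label{thm:main}
Let $K\in C^3(\RR^2)$ be positive and periodic, let $M\ge M_0$, and let $\theta\in(0,1)\setminus\{\theta_1,\theta_2\}$. There is $\eta_0>0$ such that, for each $\eta\in(0,\eta_0)$ and all large $L$:
\begin{itemize}
\item[(i)] if $\theta<\theta_1$, then $c\le\cC_\eta(L)\le C(\log L)^k$, with $k$ independent of $\eta$, $M$ and $\Omega$;
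\item[(ii)] if $\theta_1<\theta<\theta_2$, then $cL\le\cC_\eta(L)\le CL$;
\item[(iii)] if $\theta>\theta_2$, then $cL^2\le\cC_\eta(L)\le CL^2$.
\end{itemize}
The upper bounds are achieved by controls $u=M\mathbf 1_{[0,\tau]}(t)\mathbf 1_{\omega_L}(x)$ with $\omega_L\subset L\Omega$ and $\tau$ independent of $L$. The horizons can be taken to be $O(L)$, $O(L^2)$ and $O(1)$ respectively.
\end{theorem}

\begin{proof}
\textbf{Lower bounds.} Those of (ii) and (iii) follow from the definition of $\theta_1$ and $\theta_2$. For (i), take an automaton for $(\theta/2,\theta)$ with precision $\frac12$. The rounding of the barrier $0$ is closed and has no full site. If $\iint u$ is small, then $A_u=\emptyset$, and Proposition \ref{prop:aut}(c) bounds $J_L$ from below.

\textbf{Upper bound in (iii).} Release at rate $M$ on $L\Omega$ during a time $\tau$ with $e^{-2\tau}<\eta/2$, and use \eqref{M0} and \eqref{duh}.

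\textbf{Following the automaton.} Let $\theta<\theta_j$ with $j=1$ or $2$. Choose $\theta'\in(\theta,\theta_j)$ and an automaton for $(\theta,\theta')$ with precision $\delta_0(\theta)$. Since $\theta<\theta_2$, Lemma \ref{lem:bubble} gives a bubble with $\beta\ge1-\delta_1$ on $Y$. Let $a_A$ be full on $A$ and equal to $\bot$ elsewhere. As $p_A$ increases in time, Proposition \ref{prop:aut}(a),(b) give by induction
\begin{equation}\label{follow}
\rd{p_A(n+1)}\ge\Phi^na_A .
\end{equation}
Choose finitely many discs, whose concentric triples lie in $\Omega$, that cover all but a small enough part of $\Omega$, depending on $\eta$. Let $B$ be the image of one of them under $x\mapsto Lx$. If $\Phi^na_A$ is full on $B$, then $p_A(n+1)\ge1-\delta_0$ on the corresponding cells. By Lemma \ref{lem:stab}, a bounded time later $p_A$ is as close to $1$ as we wish on $B$, outside a boundary layer of bounded width, and it stays so. In view of \eqref{seed}, it remains to fill each such $B$ in the automaton, using a small set $A$ in the concentric double of $B$.

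\textbf{Upper bound in (ii).} Here $j=2$, so by Lemma \ref{lem:lower} the automaton has no hole. Let $A$ consist of the $O(L)$ sites outside $B$ within distance $4R$ of $B$. Inside $B$, the configuration $a_A$ evolves exactly like the configuration $a'$ equal to $\bot$ on $B$ and full elsewhere. The increasing sequence $\Phi^na'$ becomes stationary after $O(L^2)$ steps. Its limit is closed and is not a hole, so it is full everywhere.

\textbf{Upper bound in (i).} Here $j=1$, so by Lemma \ref{lem:lower} the automaton has no fence. After a bounded number of iterations, every configuration lies above the closed constant $q=[\bot]$. Proposition \ref{prop:grow} gives a set of $O(\log^kL)$ sites that fills $B$ in $O(L)$ steps.
\end{proof}

\begin{remark}\label{rem:refuge}
The number $\theta_2$ is the infimum of the values of $\theta$ that admit a refuge. Lemma \ref{lem:lower} gives one inequality. Conversely, suppose there is no refuge at $\theta'$, and let $\theta<\theta'$. Take $\eps$ small and a bubble with $\beta\ge1-\eps\min\zeta$ on $B(0,2)$. Let $A$ be the set of sites within distance $1$ of a circle. The barrier $\Gamma P_A$ equals $1$ near the circle. Replacing it by $1$ outside the disc gives a barrier at $\theta'$, which must be identically $1$. So $P_A\ge1-C\eps$ in the disc. Hence $\cC_\eta(L)=O(L)$ for all $\eta$ when $M\geq M_0$, and $\theta\le\theta_2$.
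\end{remark}

\subsection{The case of a mirror-symmetric landscape}\label{sec:sym}

In this subsection $K$ is invariant under the reflections $\pi_1(x)=(-x_1,x_2)$ and $\pi_2(x)=(x_1,-x_2)$. This holds for the two-dimensional carrying capacity simulated in \cite{ABPV}.

\begin{lemma}\label{lem:alt}
Let $\theta<\theta'<\theta_2$. At least one of the following holds.
\begin{itemize}
\item[(a)] At $\theta$, there are a bubble and a finite set $A$ such that $\inf_{|x|\le ct}p_A(t,x)\to1$ as $t\to\infty$.
\item[(b)] For some $\theta''\in(\theta,\theta')$, an automaton for $(\theta'',\theta')$ has a state $q\in\mathcal Q\setminus\{\top\}$ and a direction $e$ such that $\pm e$ and $\pm\pi_1e$ are all $q$-blocked.
\end{itemize}
\end{lemma}

\begin{proof}
Fix a bubble at $\theta'$ with $\beta\ge1-\delta_0(\theta')$ on $Y$. We use it for all parameters in $[\theta,\theta']$.

\textbf{First case: at $\theta$, $P_{\HH_e}\equiv1$ for every $e$.} This is close to \cite[Theorem 1.3]{DR}. Since $\max\beta<1$, \eqref{duh} provides for each $e$ a finite $U_e\subset\HH_e$ and a time $t_e$ with $p_{U_e}(t_e)\ge\beta$. Finitely many of the balls $B(e,\delta_e)$ of Lemma \ref{lem:cap} cover an annulus $1\le|x|\le1+\lambda$. Let $t_0$ be the largest of the corresponding times. Take $A=B(0,r_0)\cap\ZZ^2$ with $r_0$ large, and
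\[
Z_n=\{z:p_A(nt_0)\ge\beta(\cdot-z)\}.
\]
If $Z_n$ contains the sites of $B(0,r)$ with $r\ge r_0$, Lemma \ref{lem:cap} shows that $Z_{n'}$ contains those of $B(0,(1+\lambda)r)$ for $n'\ge n+r$. So $Z_n$ contains the sites of $B(0,cn)$, and Lemma \ref{lem:stab} gives (a).

\textbf{Second case: at $\theta$, $P_{\HH_e}\not\equiv1$ for some $e$.} For $\vartheta\in[\theta,\theta']$, let $P^\vartheta$ be the steady state $P_{\HH_e}$ at $\vartheta$. It is nonincreasing in $\vartheta$, and $P^\vartheta(\cdot+y)\le P^\vartheta$ for $y\in\ZZ^2$ with $y\cdot e\ge0$. Hence there is a periodic steady state $\bar P^\vartheta\le P^\vartheta$, not identically $1$, such that $P^\vartheta-\bar P^\vartheta\to0$ uniformly as $x\cdot e\to+\infty$. By Lemma \ref{lem:stab}, $P^\vartheta\to1$ uniformly as $x\cdot e\to-\infty$.

The reflections of $P^\vartheta$ give a fence only if they have the same limit, so we must show that this limit is symmetric. We claim that
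\begin{equation}\label{refl}
\bar P^{\vartheta'}\circ\pi_i\le\bar P^\vartheta\qquad\text{for }\vartheta<\vartheta',\ i=1,2 .
\end{equation}
Take $i=1$. Use Lemma \ref{lem:margin} for the pair $(\vartheta,\vartheta')$, and put $\delta_1=\eps\min\zeta$. The function $P'=P^{\vartheta'}\circ\pi_1$ is the increasing limit of the reflected solution. Let $S$ be a strip between two consecutive lines $x_1\in\frac12\ZZ$. On $\partial S$, periodicity gives $\bar P^{\vartheta'}\circ\pi_1=\bar P^{\vartheta'}\le\bar P^\vartheta$.

Suppose the second component of $e$ is nonzero, say positive. There is $H$ such that, for $x_2\ge H$, the reflected datum vanishes in $S$ and $P'\le\bar P^\vartheta+\delta_1$ on $\partial S$. For a large integer $n$, the function $\hat P(x)=(\Gamma P^\vartheta)(x_1,x_2-n)$ is a barrier at $\vartheta'$ that equals $1$ on $\overline S\cap\{x_2\le H\}$. It is everywhere at least $\min(1,\bar P^\vartheta+\delta_1)$. So $\hat P$ lies above the reflected solution in $S$ at time $0$, and on $\partial S$ at all times. By comparison, $P'\le\hat P$ in $S$. Letting $x_2\to\infty$ gives $\bar P^{\vartheta'}\circ\pi_1\le\bar P^\vartheta+C\eps$ in $S$.

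If the second component of $e$ is zero, take $\hat P=\Gamma\bar P^\vartheta$. Use strips so far away that the reflected datum vanishes in $S$ and $P'\le\bar P^\vartheta+\delta_1$ on all of $\partial S$. The same inequality follows in these strips, and then everywhere by periodicity. Letting $\eps\to0$ proves \eqref{refl} for $i=1$. The case $i=2$ is identical.

Let $\theta''\in(\theta,\theta')$ be a continuity point of the monotone function $\vartheta\mapsto\int_Y\bar P^\vartheta$, and put $\bar P=\bar P^{\theta''}$. Letting $\vartheta\uparrow\theta''$ in \eqref{refl} gives $\bar P\circ\pi_i\le\bar P$, and so $\bar P\circ\pi_i=\bar P$. Take an automaton for $(\theta'',\theta')$ with precision less than $1-\min\bar P$. Then $q=\rd{\bar P}$ belongs to $\mathcal Q\setminus\{\top\}$.

The configuration $\rd{P^{\theta''}}$ is closed, lies above $q$, and is full for $z\cdot e$ very negative. It equals $q$ for large $z\cdot e$, because $P^{\theta''}$ tends to $\bar P$ from above and the integer part is right-continuous. A translate of it lies above $W_{q,e}$, so $e$ is $q$-blocked. The same argument applies to the three reflections of $P^{\theta''}$, with the same $q$.
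\end{proof}

\begin{theorem}\label{thm:sym}
In Theorem \ref{thm:main}, suppose that $K$ is mirror-symmetric. Then
\[
\cC_\eta(L)\asymp1\ \text{ if }\theta<\theta_1,\qquad \cC_\eta(L)\asymp L\ \text{ if }\theta_1<\theta<\theta_2,\qquad \cC_\eta(L)\asymp L^2\ \text{ if }\theta>\theta_2 .
\]
A compactly supported control that makes $p\to1$ locally uniformly exists if $\theta<\theta_1$, and does not exist if $\theta>\theta_1$. The three estimates also hold, with the same thresholds, when \eqref{eq} is posed on the square $(0,L)^2$, $L\in\mathbb N$, with no-flux boundary conditions.
\end{theorem}

\begin{proof}
Let $\theta<\theta'<\theta_1$. Alternative (b) of Lemma \ref{lem:alt} would give a fence, contrary to Lemma \ref{lem:lower}. So (a) holds, and \eqref{seed} gives a single release that invades the plane. An integer translate of it is supported in $L\Omega$ for large $L$. If $\theta>\theta_1$, such a release would contradict $(\mathcal H_1)$.

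A no-flux solution on the square extends by reflection to a $2L$-periodic solution on the plane, whose control is larger than the original one. So the upper bounds persist. The set $A_u$ of the extended control is $2L$-periodic. Its number $n$ of sites per period is at most $C$ times the stock. The lower bound for $\theta<\theta_1$ is proved as before. For $\theta>\theta_2$, Remark \ref{rem:refuge} gives a refuge at a smaller parameter, hence a hole, and the count in Lemma \ref{lem:lower} is unchanged.

Let $\theta_1<\theta^-<\theta<\theta_2$, and apply Lemma \ref{lem:alt} to $(\theta^-,\theta)$. Alternative (a) is excluded by $(\mathcal H_1)$, so (b) holds. If $e$ is parallel to an axis, gluing $W_{q,e}$ to a distant translate of $W_{q,-e}$ gives a corridor. As $A_u$ meets at most $n$ rows and $n$ columns per period, the proof of Lemma \ref{lem:lower} applies.

Otherwise, run the merging process of Proposition \ref{prop:fence} on $A_u\cap B(0,\rho)$, with the four directions $\pm e,\pm\pi_1e$. A polygon $\Pi(\ell+w_2)$ formed from $j$ sites now has diameter at most $C_2j$. Suppose $C_2n<L$. Merging two polygons, each formed from at most $n$ sites, gives a polygon of diameter less than $2L$. It contains at most $n$ sites of $A_u$. By induction, every polygon is formed from at most $n$ sites and has diameter less than $L$. Those that meet the square use at most $4n$ sites in total, so they cover at most $Cn^2$ sites. Letting $\rho\to\infty$ along a subsequence, we get a closed configuration that is full on $A_u$ and has at most $Cn^2$ full sites in the square. If $n\le cL$, Proposition \ref{prop:aut}(c) bounds $J_L$ from below.
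\end{proof}

\subsection{The case of two populations}

Consider \eqref{sys} on $\RR^2$ with a carrying capacity $\tilde K$, not necessarily periodic. Define $\tilde\cC_\eta(L)$ as in \eqref{P}, with the normalized two-population functional of \cite{ABPV},
\[
\tilde J_L=\frac12\int_{L\Omega}\Big(n_1(T)^2+\big(\tilde K(1-d_2/b_2)-n_2(T)\big)_+^2\Big)dx\Big/\int_{L\Omega}\tilde K^2\,dx .
\]

\begin{theorem}\label{thm:sys}
Let $K,M,\theta$ be as in Theorem \ref{thm:main}, and let $\eta>0$ be small. There is $\eps_0>0$, independent of $L$, such that if $b_1^{-1}+\|\tilde K-K\|_{C^2(\RR^2)}\le\eps_0$, then $\tilde\cC_\eta(L)$ satisfies the estimates of Theorem \ref{thm:main}. If $K$ is mirror-symmetric, one can take $k=0$.
\end{theorem}

\begin{proof}
Choose $\theta^-<\theta<\theta^+$ in the same one of the three intervals. For a given control, let $p^\pm$ solve \eqref{eq} at $\theta^\pm$, and let $p=n_2/N$. We show that for every $\delta>0$, if $\eps_0$ is small,
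\begin{equation}\label{shadow}
p^+-\delta\le p\le p^-+\delta\qquad\text{for all $t$, all $x$ and all controls.}
\end{equation}
In the setting of Lemma \ref{lem:margin}, suppose that $v_0=v_0'=0$, that the $v_n$ are $\Lambda$-Lipschitz, and that
\[
v_{n+1}\ge S^{u_n}_\theta v_n-\sigma,\qquad v'_{n+1}\le S^{u_n}_{\theta'}v'_n+\sigma .
\]
Then $v'_n\le\Gamma v_n$ for all $n$. Indeed, by induction and \eqref{margin},
\[
v'_{n+1}\le\gamma(S^{u_n}_\theta v_n)-2\sigma\le\gamma(v_{n+1}).
\]
By Lemma \ref{lem:app}, this applies with $u_n=u(n+\cdot)$ to $(v_n,v_n')=(p^-(n),p(n))$ for the pair $(\theta^-,\theta)$. It also applies to $(p(n),p^+(n))$ for the pair $(\theta,\theta^+)$. This gives \eqref{shadow} at integer times, with error $C\eps$. Lemma \ref{lem:app} and \eqref{duh} extend it to all times.

Since $N=K+O(\eps_0)$, the functional $\tilde J_L$ differs from \eqref{J}, evaluated on $p$, by $O(\eps_0)$. So, for small $\delta$, $\tilde\cC_\eta(L)$ lies between $\cC_{2\eta}(L)$ at $\theta^-$ and $\cC_{\eta/2}(L)$ at $\theta^+$.
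\end{proof}

\section{Examples of landscapes}\label{sec:ex}

Let $\theta_*=\int_0^1ph(p)\,dp\big/\int_0^1h(p)\,dp$. In a uniform environment, fronts advance exactly when $\theta<\theta_*$. The parameters used in \cite{ABPV} are $b=s=0.9$, $d_1=0.27$ and $d_2=0.3$. They give $\theta_b=1/9$, $\theta\approx0.21$ and, since $0.72\le Q\le1$, $\theta_*\ge0.36$. They are therefore covered by the next result. After rescaling, a small $D$ simply means a large period.

\begin{proposition}
If $K$ is constant, then $\theta_1=\theta_2=\theta_*$. If $\theta_b<\theta<\theta_*$ and $D$ is small, there is a landscape of stripes with $\theta_1<\theta<\theta_2$, and a landscape of islands with $\theta_2<\theta$. Both are mirror-symmetric.
\end{proposition}

\begin{proof}
Let $K$ be constant. For $\theta<\theta_*$, data close to $1$ on a large disc converge to $1$ locally uniformly \cite{AW}, so $\theta_1\ge\theta_*$. For $\theta>\theta_*$, a function vanishing on a large disc violates \eqref{coer}, so $\theta_2\le\theta_*$.

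Now let $\theta_b<\theta<\theta_*$. Write $F_\theta^V$ for the reaction with a constant value of $V$. Define $V_*\in(0,d_2)$ by $V_*(\theta_*-\theta_b)=d_2(\theta_*-\theta)$. Then
\begin{equation}\label{FV}
F_\theta^V(p)=h(p)\big[(d_2-V)(p-\theta_*)+(V_*-V)(\theta_*-\theta_b)\big].
\end{equation}
The reaction $F_\theta^{V_*}$ is bistable with zero integral. It has a standing front $\phi$, with $\phi''+F_\theta^{V_*}(\phi)=0$, $\phi'<0$, $\phi(-\infty)=1$ and $\phi(+\infty)=0$. For small $\delta\in(0,\theta/2)$,
\begin{equation}\label{front}
\phi''+2\sqrt V\,\phi'+F^V_\vartheta(\phi+\delta)\le-c\quad\text{on }\RR
\end{equation}
holds with $(V,\vartheta)=(V_*,\theta)$. Indeed, the reaction is strictly decreasing near $0$ and $1$, and elsewhere $\phi'$ is bounded away from zero. By continuity, \eqref{front} also holds for some $V=V_0<V_*$ and $\vartheta=\theta^-\in(\delta,\theta)$.

Let $r=|x_1|$ for stripes and $r=|x|$ for islands. Take a smooth $\kappa(r)$ with $-\sqrt{V_0}\le\kappa'\le0$, with $\kappa'=-\sqrt{V_0}$ on $[\frac15,\frac13]$, and with $\kappa'=0$ outside $(\frac18,\frac38)$. Put $K=\exp(\kappa(r)/\sqrt D)$ on $[-\frac12,\frac12]^2$, and extend it periodically. On this cell,
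\[
\cL=D\Delta+2\sqrt D\,\kappa'\partial_r,\qquad V=(\kappa')^2+O(\sqrt D).
\]
Let $\chi_0(r)$ be a smooth cut-off equal to $0$ for $r\le\frac16$ and to $1$ for $r\ge\frac15$. Define
\[
P=\min\Big(1,\ \delta+\chi_0(r)\,\phi\Big(\frac{1/4-r}{\sqrt D}\Big)\Big)\quad\text{on }\RR^2 .
\]
For small $D$ we have $P=1$ for $r\ge\frac13$. Where $\frac15\le r\le\frac13$ and $P<1$, \eqref{front} gives $\cL P+F_{\theta^-}(x,P)\le-c+O(\sqrt D)$. For $r\le\frac15$, this expression equals $F_{\theta^-}(x,\delta)+o(1)$. It is negative, because $F^V_{\theta^-}(\delta)$ is affine in $V$ and is negative at $V=0$ and, by \eqref{front}, at $V=V_0$. So $P$ is a barrier at $\theta^-$.

For islands, $P$ is a refuge, and $\theta_2\le\theta^-$. For stripes, its rounding is a corridor, and $\theta_1\le\theta^-$.

It remains to show that $\theta<\theta_2$ for stripes. For small $D$ we have $\max V<V_*$. Since $\int_v^1h(p)(p-\theta_*)\,dp\ge0$, \eqref{FV} gives $\int_v^1F_\theta(x,p)\,dp\ge c(1-v)^2$. The same holds at some $\theta^+>\theta$, so \eqref{coer} holds at $\theta^+$. Suppose $P^+$ is a refuge at $\theta^+$. It is positive, by the strong maximum principle. By Lemma \ref{lem:bubble}, some bubble exceeds $P^+$ at a point. All vertical translates of this bubble are bubbles, and the distant ones lie below $P^+$. Slide one back until it first touches $P^+$. At a contact point $0<P^+<1$, so the strong maximum principle makes the contact set open. It is also compact and nonempty, which is impossible. Thus there is no refuge at $\theta^+$ or below, and Remark \ref{rem:refuge} gives $\theta_2\ge\theta^+$.
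\end{proof}

\section{Discussion}\label{sec:disc}

With the same mosquito and the same \textit{Wolbachia} strain, the landscape alone can decide whether a few releases suffice, whether the territory must be encircled, or whether a fixed fraction of it must be treated. The perimeter regime occupies an interval of thresholds only in heterogeneous landscapes. By Theorem \ref{thm:sys}, it survives small non-periodic perturbations of $K$.

The results bear on two simplifications made in \cite{ABPV}. The first is to release only at the beginning. This loses at most a constant factor against arbitrary time-dependent protocols, or a power of $\log L$ in regime (i) without symmetry. The second is to neglect mobility, which always predicts a stock proportional to the area. Over long horizons and away from $\theta_2$, this is the right order exactly when the landscape admits a refuge (Remark \ref{rem:refuge}). Otherwise it is too large by a factor of order at least $L$. In particular, a stalled front does not by itself call for a blanket release.

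Several questions are not settled here. We do not determine the cost at $\theta_1$ and $\theta_2$, or the optimal constants. We do not know whether the logarithms are needed for some asymmetric $K$. No-flux conditions are covered only for symmetric landscapes on squares, and we have not treated a horizon that stays fixed as $L$ grows.

\appendix
\section{Approximation on unit time intervals}

The following is a version, uniform in space and in the starting time, of the reductions in \cite{SV,LVZ}.

\begin{lemma}\label{lem:app}
Let $\eps_0=b_1^{-1}+\|\tilde K-K\|_{C^2}$ be small. For every control, the solution of \eqref{sys} with capacity $\tilde K$ satisfies $|N-\tilde K|\le C/b_1$, and $p=n_2/N$ is $C$-Lipschitz in $x$. Let $p^{(n)}$ solve \eqref{eq} for $t\ge n$, with the same control and $p^{(n)}(n)=p(n)$. Then $\sup_{[n,n+1]\times\RR^2}|p-p^{(n)}|\to0$ as $\eps_0\to0$, uniformly in $n$ and in the control.
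\end{lemma}

\begin{proof}
Put $\xi=b_1(1-N/\tilde K)$ and $d(p)=d_1(1-p)+d_2p$. The densities are nonnegative, and
\begin{equation}\label{Neq}
\partial_tN-D\Delta N=N\big(\xi Q(p)-d(p)\big)+u,\qquad \partial_tn_2-D\Delta n_2=n_2(b\xi-d_2)+u .
\end{equation}
Since $\min_{[0,1]}Q>0$, the functions $\tilde K(1\pm C_0/b_1)$ are a supersolution and a subsolution of the first equation, provided $C_0\ge d_1$ is large and $b_1\ge2C_0$. So the solution is global and $|\xi|\le C_0$. The $n_i$ thus solve heat equations with uniformly bounded right-hand sides. They are uniformly Lipschitz in $x$ and H\"older continuous in $t$.

Suppose the last assertion fails along a sequence. Translate time so that $n=0$, and translate space by integer vectors so that the points of failure stay in $Y$. Along a subsequence, the $n_i$ and $p^{(n)}$ converge locally uniformly on $[0,1]\times\RR^2$, while $\xi$ and $u$ converge weakly-$*$. In the limit $N=K$, and \eqref{Neq} still holds. Its first equation gives
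\[
\xi=\frac{d(p)-V-u/K}{Q(p)} .
\]
The second becomes $\partial_tp-\cL p=p(V+b\xi-d_2)+u/K$, which is \eqref{eq} after substitution. The limit of $p^{(n)}$ solves the same equation, with the same datum and control. Bounded solutions are unique, so the two limits coincide. This is a contradiction.
\end{proof}

\end{document}
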